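# Skewness Determines the Second-Order Term in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for generalized linear bandits have the form $\tilde O(d\sqrt T+\kappa d^2)$, where $\kappa$, the inverse of the smallest slope of the link, is usually read as the price of non-linearity. We determine how far such bounds can be improved, for every natural exponential family of rewards. The relevant quantity is $\Gamma$, the square of the largest *positive skewness* of the rewards. Up to logarithms and an explicit boundary correction, the minimax regret relative to the scale of the rewards is $\min\{T,\,d\sqrt T+\Gamma d^2\}$, once $d$ exceeds a polylogarithmic threshold. The lower bound holds on a fixed arm set. For Bernoulli rewards $\Gamma=\kappa-4$, while for log-concave rewards $\Gamma\le4$ however large $\kappa$ is. Every power of $\kappa$ between $0$ and $1$ is optimal for some family supported on $[0,1]$.

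## Introduction

In a generalized linear bandit, the mean reward of an arm is a known increasing function of a linear score. The main examples come from exponential families: Bernoulli rewards for clicks, Poisson rewards for counts, Gamma rewards for durations. We ask which of these models are harder than the linear bandit, and by how much.

**Known guarantees.** Filippi et al. (2010) obtained regret $\tilde O(\kappa d\sqrt T)$. For the logistic model, Faury et al. (2020) improved this to $\tilde O(d\sqrt{\kappa T})$ and to $\tilde O(d\sqrt T+\kappa d^2)$. They used two facts: the variance equals the slope $\dot\mu$ of the link, and $|\ddot\mu|\le\dot\mu$. They suggested that other exponential families, such as the Poisson family, could be treated likewise. Abeille et al. (2021) then found the optimal leading term. Lee et al. (2024) covered all self-concordant models, and Liu et al. (2024) showed that subexponential families are self-concordant. The general bounds in these works retain a second-order term proportional to $\kappa$.

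**Limitations.** The evidence that such a term is needed comes from the logistic model. Dong et al. (2019) built instances with long periods of linear regret. Jun et al. (2021) proved a pure-exploration lower bound almost linear in $\kappa$, and Bakhtiari et al. (2025) showed that the eluder dimension can be exponentially large. Kim et al. (2026) describe the optimal size of the second-order term as open. These results do not say what happens for a general family, or whether $\kappa$ is the right quantity.

**Contributions.** We answer both questions up to logarithmic factors. **1)** In every exponential family, positive skewness $\gamma$ at a single parameter value, away from the top of the range, forces about $\gamma^2d^2$ rounds of linear regret (Theorem 1). **2)** Likelihood-based optimism pays for positive skewness only, and $\kappa$ does not appear in its bound (Theorem 2). **3)** The two bounds match for every family and every compact range of scores (Theorem 3). This identifies the families for which the second-order term can be removed.

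## 1. Preliminaries

**Notations.** We write $x_+=\max(x,0)$, and $|I|$ for the length of an interval. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 1.1 Setting

Let $\nu$ be a measure on $\mathbb R$ that is not a point mass, and let $A(z)=\log\int e^{zr}\nu(dr)$. Fix a non-degenerate interval $I=[a,b]$ in the interior of the domain of $A$. The law $P_z(dr)=e^{zr-A(z)}\nu(dr)$ has mean $\mu=\dot A$, standard deviation $\sigma=\sqrt{\dot\mu}$ and third central moment $\ddot\mu$. Set
$$L=\max_I\dot\mu,\qquad \kappa=\max_I 1/\dot\mu .$$

A *problem* is a pair of compact sets $\mathcal X,\Theta\subset\mathbb R^d$, with $\mathcal X$ in the unit ball and $x^\top\theta\in I$ on $\mathcal X\times\Theta$. The agent knows $\nu,I,\mathcal X,\Theta$ and the horizon $T$, but not $\theta_*\in\Theta$.

At round $t$ she is shown a non-empty compact set $\mathcal X_t\subset\mathcal X$, which may depend on the past. She plays $x_t\in\mathcal X_t$ and receives $r_{t+1}\sim P_{z_t}$, where $z_t=x_t^\top\theta_*$. With $z_t^*=\max_{x\in\mathcal X_t}x^\top\theta_*$, her regret is
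$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu(z_t^*)-\mu(z_t).$$

For a confidence level $\delta\in(0,1]$, we use the logarithmic factors
$$\ell=\log\frac{eT(1+|I|\sqrt L)}{\delta},\qquad \lambda=\log(eL\kappa).$$
In statements about expectations we take $\delta=1/T$. In our results, $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$ and $\lambda$.

### 1.2 Skewness

The skewness of $P_z$ is
$$\gamma(z)=\frac{\ddot\mu(z)}{\dot\mu(z)^{3/2}}=-2\,\frac{d}{dz}\frac1{\sigma(z)},\qquad\text{and we set}\quad \Gamma=\max_I\gamma_+^2. \tag{1}$$
Skewness at $z$ will matter only if noticeably better scores exist. We measure this by the Fisher–Rao distance to the top of $I$:
$$\rho(z)=\int_z^b\sigma,\qquad w(z)=\min\{1,\rho(z)\}.$$
Let $\Gamma_\epsilon$ be the maximum of $\gamma_+^2$ over $\{z\in I:\rho(z)\ge\epsilon/2\}$, or $0$ if this set is empty.

### 1.3 Minimax regret

Rewards may be unbounded, so comparing families requires a unit. Let $J$ be the smallest interval containing $\{x^\top\theta_*:x\in\mathcal X\}$. Define
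$$\bar\sigma=\max_J\sigma,\qquad \bar\Delta=\max_J\mu-\min_J\mu,\qquad \omega=\max\{\bar\sigma,\bar\Delta\}.$$
We call $\omega$ the *scale* of the instance. It is at most $1$ for rewards in $[0,1]$. The normalized minimax regret is
$$\mathfrak R(d,T)=\sup_{\mathcal X,\Theta}\ \inf_{\text{algorithm}}\ \sup_{\theta_*,(\mathcal X_t)}\ \frac{\mathbb E R_T}{\omega}.$$
The *ordinary* minimax regret is defined in the same way, without dividing by $\omega$.

## 2. Challenges and contributions

**On the role of $\kappa$.** For the sigmoid, $\ddot\mu=\dot\mu(1-2\mu)$, and therefore
$$\gamma^2=1/\dot\mu-4.$$
For Poisson rewards, $\gamma^2=1/\dot\mu$. The two standard examples thus cannot distinguish a flat link from a skewed reward. Table 1 shows that the distinction matters. All five families have both properties used by Faury et al. (2020), yet their regrets depend on $\kappa$ very differently.

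| Family | $I$ | $\kappa$ | $\Gamma$ | Ordinary minimax regret |
|---|---|---|---|---|
| Bernoulli | $[-Z,Z]$ | $\asymp e^Z$ | $\kappa-4$ | $d\sqrt T+\kappa d^2$ |
| Poisson | $[-Z,0]$ | $e^Z$ | $\kappa$ | $d\sqrt T+\kappa d^2$ |
| Negated Poisson | $[0,Z]$ | $e^Z$ | $0$ | $d\sqrt T$ |
| $\nu$ uniform on $[0,1]$ | $[-Z,Z]$ | $\asymp Z^2$ | $\le4$ | $d\sqrt T$ |
| $\nu_p=\delta_0+r^{p-1}\mathbf 1_{(0,1)}dr$ | $[-Z,Z]$ | $\asymp Z^{p+2}$ | $\asymp Z^p$ | $d\sqrt T+\kappa^{\frac p{p+2}}d^2$ |

*Table 1. Rates up to logarithms, each capped at $T$ (Corollary 1). Here $p>0$ is fixed and $\asymp$ refers to $Z\to\infty$.*

**From one point to an interval.** Skewness is a local quantity, whereas a hard instance needs a long convex stretch of the link. For an arbitrary link, derivatives at one point imply nothing of the kind. Exponential families are more rigid: $\log\dot\mu+2A$ is convex. This is a form of Pearson's inequality between skewness and kurtosis; see also Lindsay (1989). We use it to show that a large positive skewness is always followed by exponential growth of the variance.

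**One-sided vs two-sided control.** The bound $|\gamma|\le2$ is self-concordance in the sense of Nesterov and Nemirovskii (1994). The bandit literature instead uses the variant $|\ddot\mu|\le M\dot\mu$ of Bach (2010). In offline estimation, Kakade et al. (2010) bounded the burn-in through standardized cumulants, and Ostrovskii and Bach (2021) compared the two notions of self-concordance. Theirs are two-sided sufficient conditions. For regret we must allow arbitrary negative skewness, so the variance may collapse abruptly as the score increases.

**Outline.** Section 3 gives two lemmas on skewness and builds the hard instances. Section 4 states the regret bounds, and Section 5 discusses their scope.

## 3. Skewness and information

### 3.1 Small skewness makes bad arms informative

We measure information by the Bhattacharyya distance
$$B(z,z')=\frac{A(z)+A(z')}2-A\Big(\frac{z+z'}2\Big).$$
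Consider an arm whose gap is at least $\epsilon$ standard deviations. The next lemma finds a length $u$, no larger than its deficit in score, at which this arm detects errors of either sign.

**Lemma 1.** *Let $\epsilon>0$, and let $z<z^*$ in $I$ satisfy $\mu(z^*)-\mu(z)\ge\epsilon\max_{[z,z^*]}\sigma$. There is $u\in[\epsilon/(4\sqrt L),\,z^*-z]$ such that, for all $z'\in I$,*
$$B(z,z')\ge\frac{\min\{1,(z'-z)^2/u^2\}}{8\,(4/\epsilon+\sqrt{\Gamma_\epsilon})^2}.$$

The proof is in Appendix A.1.

### 3.2 Large skewness forces exponential growth

**Lemma 2.** *Let $z<y_0$ in $I$ satisfy $\gamma(z)\ge0$ and $\int_z^{y_0}\sigma\le1/2$. There are a non-decreasing function $f$ with $\sigma\le f\le e^{1/6}\sigma$ on $[z,y_0]$, and points $z=z_0<\dots<z_m=y_0$ with $m\le2\lambda$, such that, writing $h=z_1-z_0$:*

1. *$f(z_j)\le2f(z_{j-1})$ for all $j$;*
2. *$z_j-z_{j-1}\le h$ for all $j$;*
3. *$\gamma(z)f(z_1)\,h\le3$.*

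The window $[z,z+h]$ has Fisher–Rao length at most $3/\gamma(z)$, so scores inside it are hard to tell apart. Yet $y_0$ is only logarithmically many windows away. The proof is in Appendix A.2.

### 3.3 Hiding the best arm

**Lemma 3.** *Let $[z,y]\subset I$, and let $h>0$ and an integer $q$ satisfy $h\le y-z\le qh/3$. Suppose that $\sigma\le\sigma_0$ on $[z,z+h]$ and $d\ge16q^2\log(2T)$. There is a finite problem, with $J=[z,y]$ for every parameter, such that with $\mathcal X_t=\mathcal X$ every algorithm satisfies*
$$\max_{\theta_*\in\Theta}\mathbb ER_T\ge\frac{\mu(y)-\mu(z+h)}2\,\min\Big\{T,\frac{d^2}{q^5\sigma_0^2h^2}\Big\}.$$

*Sketch of proof.* Arms and parameters are words over $q$ letters, and the score is affine in the number of agreements. Leaving the window takes about $d/q^2$ nats of information. A round inside it yields at most about $q^3\sigma_0^2h^2/d$ nats. The full proof is in Appendix B.1.

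Hiding a good arm among exponentially many uninformative ones goes back to Dong et al. (2019) and Jun et al. (2021). The use of mutual information to control the burn-in follows Rajaraman et al. (2024).

## 4. Regret bounds

Our lower bounds assume
$$d\ge576\,\lambda^2\log(2T). \tag{2}$$

### 4.1 Lower bound

**Theorem 1.** *Assume (2). For each inequality below there is a finite problem with $\mathcal X_t=\mathcal X$ on which every algorithm satisfies that inequality for some $\theta_*$.*

*(a) For any given $z\in I$ with $w(z)\gamma(z)\ge12$:*
$$\mathbb ER_T\ge c\lambda^{-6}\,\omega\, w(z)\min\{T,\gamma(z)^2d^2\}.$$

*(b) Without further assumption:*
$$\mathbb ER_T\ge c\lambda^{-1}\,\omega\min\{w(a)T,d\sqrt T\}.$$

*Sketch of proof.* For (a), we apply Lemma 3 to the window of Lemma 2 and place the best arm at a suitable $z_j$. For (b), we work inside one piece of that partition, where the link is close to linear. See Appendix B.2.

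### 4.2 A matching algorithm

We use the algorithm OFUGLB of Lee et al. (2024), with a deterministic radius. Let $\mathcal L_t(\theta)=\sum_{s<t}[r_{s+1}x_s^\top\theta-A(x_s^\top\theta)]$ and $\beta=8d\ell$.

> **Algorithm 1.** At each round $t$:
> 1. Form $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\ge\max_\Theta\mathcal L_t-\beta\}$.
> 2. Choose $(x_t,\theta_t)\in\arg\max_{\mathcal X_t\times\mathcal C_t}x^\top\theta$ and play $x_t$.

**Theorem 2.** *For every $d\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le C\big[\bar\sigma\,d\ell\sqrt T+\bar\Delta\,(d\ell+\Gamma d^2\ell^2)\big].$$
*If $\ddot\mu\ge-M\dot\mu$ on $I$ for some $M\ge0$, the first term can be replaced by $\sigma_*d\ell\sqrt T+Md^2\ell^3$, where $\sigma_*=\max_t\sigma(z_t^*)$.*

When $|\ddot\mu|\le\dot\mu$ we have $\Gamma\le\kappa$, so the rate of Faury et al. (2020) is recovered. The theorem follows from a count of the rounds with a large standardized gap. Let $\bar\sigma_t=\max_{[z_t,z_t^*]}\sigma$, $e_t=\Delta_t/\bar\sigma_t$ and $N(\epsilon)=\#\{t\le T:e_t\ge\epsilon\}$.

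**Lemma 4.** *There is a universal $C_0\ge1$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon\ge1/T$,*
$$N(\epsilon)\le9d\ell+C_0d^2\ell^2(\epsilon^{-2}+\Gamma_\epsilon).$$

*Sketch of proof.* We rescale each arm by its own length $u$ from Lemma 1 and apply a clipped elliptical potential argument. See Appendix C.

### 4.3 The minimax rate

**Theorem 3.** *For any $\nu$ and $I$, let*
$$\Phi=\min\{w(a)T,d\sqrt T\}+\Psi,\qquad \Psi=\max_{z\in I}\,w(z)\min\{T,\gamma_+(z)^2d^2\}.$$
*Under (2),*
$$c\lambda^{-6}\,\Phi\le\mathfrak R(d,T)\le C\ell^3\,\Phi .$$
*In particular, if $\Gamma$ is attained at a point with $\rho(z)\ge1$, then*
$$\mathfrak R(d,T)=\tilde\Theta\big(\min\{T,\ d\sqrt T+\Gamma d^2\}\big).$$

The proof is in Appendix C.4.

We always have $\Psi\le d\sqrt T\max_I(w\gamma_+)$. If this maximum exceeds $1$ and is attained at $z$, then equality holds up to constants at $T=\lceil\gamma(z)^2d^2\rceil$. So in high dimension, **the second-order term can be removed exactly when $w\gamma_+$ is at most polylogarithmic.** Otherwise the best bound proportional to $d\sqrt T$ carries the factor $\max_I(w\gamma_+)$. For the logistic model, this is the $\sqrt\kappa$ of the first bound of Faury et al. (2020).

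*Remark.* The weight $w$ cannot be dropped. For inverse Gaussian rewards with $\sigma^2=\mu^3$, the skewness $3\sqrt\mu$ is unbounded. However, $\rho\le\int_\mu^\infty v^{-3/2}dv=2/\sqrt\mu$, so $w\gamma\le6$.

### 4.4 Examples

**Proposition 1.** *(a) If $\nu$ has a log-concave density, then $\Gamma\le4$, and so $\mathfrak R(d,T)\le C\ell^3d\sqrt T$ for every $d$.*

*(b) If rewards are non-negative and $\pi(z)=P_z(r>0)$, then $\gamma_+(z)^2\ge1/\pi(z)-3$ and $\rho(z)\ge2(\pi(b)-\pi(z))$.*

Part (a) covers Gaussian, exponential and continuous Bernoulli rewards, and Gamma rewards of shape at least one. Part (b) shows that rare successes are costly whatever the law of their size. If $\pi(a)\le1/8$ and $\pi(b)\ge1/2$, the second-order term is at least $\min\{T,d^2/\pi(a)\}$, up to logarithms.

**Corollary 1.** *For $Z\ge2$ and under (2), the ordinary minimax regret of each family in Table 1 is as listed there. Constants may depend on $p$.*

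Both statements are proved in Appendix D.

## 5. Discussion

The bound of Faury et al. (2020) has the right form across exponential families, once $\kappa$ is replaced by squared positive skewness. What delays learning is that a poor arm may carry its information in rare, large rewards. The sign matters: maximizing a Poisson count costs $\kappa d^2$, while minimizing one has no such term. The latter fact agrees with the curvature-free bound of Lattimore (2021) for convex ridge losses.

**Scope.** As in Faury et al. (2020), $\kappa$ refers to the range of scores over $\mathcal X\times\Theta$. Our lower bounds survive replacing $\Theta$ by its convex hull, but particular geometries can be much easier (Abeille et al., 2021). Theorem 3 concerns normalized regret, and we determine the ordinary regret only for the families of Table 1.

**Remaining gaps.** The powers of $\lambda$ are not optimized, and for the logistic model they are powers of $Z$. We prove no lower bound in dimensions below (2).

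## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille, M., Faury, L., Calauzènes, C. (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bakhtiari, A., Ayoub, A., Robertson, S., Janz, D., Szepesvári, C. (2025). Eluder dimension: localise it! *NeurIPS*; arXiv:2601.09825.
- Bubeck, S., Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Dong, S., Ma, T., Van Roy, B. (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Faury, L., Abeille, M., Calauzènes, C., Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. arXiv:2002.07530.
- Filippi, S., Cappé, O., Garivier, A., Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
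- Jun, K.-S., Jain, L., Mason, B., Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
- Kakade, S., Shamir, O., Sridharan, K., Tewari, A. (2010). Learning exponential families in high dimensions: strong convexity and sparsity. *AISTATS*.
- Kim, S., Lee, J., Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Lattimore, T. (2021). Minimax regret for bandit convex optimisation of ridge functions. arXiv preprint.
- Lee, J., Yun, S.-Y., Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- Lindsay, B. (1989). On the determinants of moment matrices. *Ann. Statist.*
- Liu, S., Ayoub, A., Sentenac, F., Tan, X., Szepesvári, C. (2024). Almost free: self-concordance in natural exponential families and an application to bandits. *NeurIPS*.
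- Nesterov, Y., Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Ostrovskii, D., Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*
- Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K. (2024). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Russo, D., Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*

## Organization of the appendix

- Appendix A proves the two lemmas on skewness.
- Appendix B proves the lower bounds.
- Appendix C proves the upper bounds and Theorem 3.
- Appendix D treats the examples.

## Appendix A. Proofs of the skewness lemmas

### A.1 Proof of Lemma 1

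Write $\sigma_1=\max_{[z,z^*]}\sigma$ and $\Delta=\mu(z^*)-\mu(z)$. Define $z^\circ$ by $\mu(z^\circ)=\mu(z)+\Delta/2$. Then
$$\Delta/2=\int_{z^\circ}^{z^*}\sigma^2\le\sigma_1\rho(z^\circ).$$
Hence $\rho(z^\circ)\ge\epsilon/2$, and $\gamma\le\sqrt{\Gamma_\epsilon}$ on $[a,z^\circ]$.

Let $u$ maximize $v\,\sigma(z+v)$ over $v\in[0,z^\circ-z]$, and call the maximum $\alpha$. Then
$$\frac\Delta2=\int_z^{z^\circ}\sigma^2\le\int_0^\infty\min\{\sigma_1,\alpha/v\}^2\,dv=2\alpha\sigma_1 .$$
So $\alpha\ge\epsilon/4$, which also gives $u\ge\epsilon/(4\sqrt L)$. By (1), every $v\in[z-u,z+u]\cap I$ satisfies
$$\frac1{\sigma(v)}=\frac1{\sigma(z+u)}+\frac12\int_v^{z+u}\gamma\le u\Big(\frac4\epsilon+\sqrt{\Gamma_\epsilon}\Big). \tag{3}$$

Taylor's formula gives
$$B(z,z')=\frac12\int\dot\mu(v)\min\{|v-z|,|v-z'|\}\,dv,$$
where the integral runs over the interval with endpoints $z$ and $z'$. Thus $B(z,z')$ is at least $(z'-z)^2/8$ times the minimum of $\dot\mu$ on that interval. With (3), this proves the claim for $|z'-z|\le u$. The same formula shows that $B(z,z')$ increases as $z'$ moves away from $z$, which covers the remaining case. ∎

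### A.2 Proof of Lemma 2

Let $D(v)=A(v)-A(z)-\mu(z)(v-z)$ and $f=\sigma e^{D}$. The function $D$ is non-negative and non-decreasing on $[z,b]$. We have
$$\frac{dP_v}{dP_z}(r)=e^{(v-z)(r-\mu(z))-D(v)}.$$
Writing the variance of $P_v$ with two independent copies, we obtain for independent $r,r'\sim P_z$
$$f(v)^2=\tfrac12\,\mathbb E\Big[(r-r')^2e^{(v-z)(r+r'-2\mu(z))}\Big].$$
By Hölder's inequality, $\log f$ is convex. Its slope at $z$ is $\gamma(z)\sigma(z)/2\ge0$, so $f$ is non-decreasing on $[z,b]$.

*Comparison with $\sigma$.* For $z\le v_1\le v_2\le v\le y_0$ we have $\sigma(v_1)\le f(v_2)\le e^{D(v)}\sigma(v_2)$. Therefore
$$D(v)=\iint_{z\le v_1\le v_2\le v}\sigma(v_1)^2\,dv_1dv_2\le\frac{e^{D(v)}}2\Big(\int_z^v\sigma\Big)^2\le\frac{e^{D(v)}}8 .$$
This inequality fails when $D(v)=1/6$. Since $D$ is continuous and $D(z)=0$, we get $D<1/6$ on $[z,y_0]$. Hence $\sigma\le f\le e^{1/6}\sigma$ there.

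*The partition.* Let $m\ge1$ be the least integer with $f(y_0)\le2^mf(z)$. For $1\le j<m$, define $z_j$ by $f(z_j)=2^jf(z)$. Property 1 holds, and
$$m\le1+\log_2\big(e^{1/6}\sqrt{L\kappa}\big)\le2\lambda .$$
If $m\ge2$, convexity shows that $\log f$ has slope at least $(\log2)/h$ beyond $z_1$. It rises by at most $\log 2$ on each piece, which gives property 2.

Finally, convexity gives $h\gamma(z)\sigma(z)/2\le\log2$, and we have $f(z_1)\le2\sigma(z)$. So $\gamma(z)f(z_1)h\le4\log2\le3$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 3

*The instance.* Let $n=\lfloor(d-1)/q\rfloor$. Then $n\ge d/(2q)$ and $n/q\ge8\log(2T)$. For a word $u\in\{1,\dots,q\}^n$, let $\phi(u)\in\mathbb R^{qn}$ be its one-hot encoding divided by $\sqrt n$. For words $u,v$, set
$$x_u=\tfrac1{\sqrt2}\big(1,\phi(u)\big),\qquad \theta_v=\sqrt2\big(z,(y-z)\phi(v)\big),$$
padded with zeros to dimension $d$. Let $k(u,v)$ count the positions where $u$ and $v$ agree. Then
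$$x_u^\top\theta_v=z+(y-z)\,k(u,v)/n .$$
For each $v$, the scores lie in $[z,y]$ and attain both endpoints. If $k(u,v)\le3n/q$, the score is at most $z+h$.

*Clipping.* Draw $v$ uniformly and let $T_0=\min\{T,\lceil d^2/(q^5\sigma_0^2h^2)\rceil\}$. Let $\mathcal E$ be the event that one of the first $T_0$ played words $u$ has $k(u,v)>3n/q$.

Consider the modified environment that replaces each score by its minimum with $z+h$. It can be coupled with the true environment until such a word is first chosen. So $\mathcal E$ has the same probability in both, and we work in the modified one. Let $H$ consist of the algorithm's random seed and the first $T_0-1$ rewards. It determines the first $T_0$ arms.

*Information.* Changing one letter of $v$ moves each clipped score by at most $qh/(3n)$. For $\zeta,\zeta'\in[z,z+h]$, Taylor's formula gives $\mathrm{KL}(P_\zeta\|P_{\zeta'})\le\sigma_0^2(\zeta-\zeta')^2/2$. By the chain rule, the laws of $H$ under two words differing in one letter have divergence at most
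$$(T_0-1)\frac{\sigma_0^2q^2h^2}{18n^2}\le\frac{d^2}{18n^2q^3}\le\frac2{9q}.$$
By convexity of the divergence, this also bounds each conditional mutual information $\mathsf I(v_i;H\mid v_{-i})$. The letters are independent, so
$$\mathsf I(v;H)=\sum_i\mathsf I(v_i;H\mid v_{<i})\le\sum_i\mathsf I(v_i;H\mid v_{-i})\le\frac{2n}{9q}.$$

*Conclusion.* For fixed $u$, the count $k(u,v)$ is binomial with mean $n/q$. By Chernoff's bound it exceeds $3n/q$ with probability at most $(e^2/27)^{n/q}\le e^{-n/q}$. Under the product of the marginals of $v$ and $H$, the event $\mathcal E$ thus has probability at most $Te^{-n/q}$. Data processing gives
$$\mathbb P(\mathcal E)\le\frac{\mathsf I(v;H)+\log2}{n/q-\log T}\le\frac{2/9+1/8}{7/8}<\frac12 .$$
Outside $\mathcal E$, each of the first $T_0$ rounds costs at least $\mu(y)-\mu(z+h)$. The claimed bound holds on average over $v$, hence for some $v$. ∎

### B.2 Proof of Theorem 1

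We use Lemma 3 with $q\le6\lambda$, so its condition on $d$ follows from (2).

**(a)** Write $w=w(z)$ and $\gamma=\gamma(z)$. Choose $y_0$ with $\int_z^{y_0}\sigma=w/2$ and apply Lemma 2. We have
$$\int_z^{y_0}f\ge\frac w2,\qquad \int_z^{z_1}f\le\frac3\gamma\le\frac w4 .$$
Hence some $j\ge2$ satisfies $\int_{z_{j-1}}^{z_j}f\ge w/(4m)$.

Take $y=z_j$, $q=3m$ and $\sigma_0=f(z_1)$. By Lemma 2, $h\le y-z\le qh/3$ and $\sigma_0h\le3/\gamma$. Moreover,
$$\mu(y)-\mu(z+h)\ge e^{-1/3}\int_{z_{j-1}}^{z_j}f^2\ge e^{-1/3}\,\frac{f(y)}2\cdot\frac w{4m}\ge\frac{f(y)\,w}{12m}.$$
On $J=[z,y]$ we have $\bar\sigma\le f(y)$ and $\bar\Delta\le\bar\sigma\int_J\sigma\le\bar\sigma$. So $\omega\le f(y)$, and Lemma 3 gives
$$\mathbb ER_T\ge\frac{\omega\,w}{24m}\min\Big\{T,\frac{\gamma^2d^2}{9(3m)^5}\Big\}.$$
Since $m\le2\lambda$, this proves (a).

**(b)** Let $z_c$ satisfy $\rho(z_c)=\rho(a)/2$. If $\gamma(z_c)\ge0$, apply Lemma 2 to the interval of Fisher–Rao length $w(a)/2$ to the right of $z_c$. Otherwise use the corresponding interval to the left, applying the lemma to the family of $-r$. This reflection reverses the parameter and the sign of the skewness, and it preserves variances.

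In both cases some piece $Q$ of the partition has $\int_Qf\ge w(a)/(2m)$. With $\sigma_0=\max_Qf$, we get
$$\sigma_0|Q|\ge\frac{w(a)}{2m},\qquad \frac{\sigma_0}3\le\sigma\le\sigma_0\ \text{ on }Q.$$
Let $\epsilon=\min\{w(a),d/\sqrt T\}$ and $h=\epsilon/(4m\sigma_0)$. Choose $[z,y]\subset Q$ of length $2h$, and take $q=6$. Then
$$\omega\le\sigma_0,\qquad \mu(y)-\mu(z+h)\ge\frac{\sigma_0\epsilon}{36m},\qquad \frac{d^2}{\sigma_0^2h^2}\ge T.$$
Lemma 3 gives $\mathbb ER_T\ge c\,\omega\,\epsilon T/m$, which is (b). ∎

## Appendix C. Proofs of the upper bounds

### C.1 Two auxiliary lemmas

The first is the classical passage from likelihood to Hellinger-type distances; see Zhang (2006).

**Lemma 5.** *With probability at least $1-\delta$, for all $t\le T$, we have $\theta_*\in\mathcal C_t$ and $\sum_{s<t}B(z_s,x_s^\top\theta)\le\beta$ for every $\theta\in\mathcal C_t$.*

*Proof.* Let $Y_t(\theta)=\mathcal L_t\big(\frac{\theta+\theta_*}2\big)-\mathcal L_t(\theta_*)$. Expanding the definitions gives
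$$2Y_t(\theta)=\mathcal L_t(\theta)-\mathcal L_t(\theta_*)+2\sum_{s<t}B(z_s,x_s^\top\theta). \tag{4}$$
By Markov's inequality, $\sum_{s\le T}|r_{s+1}-\mu(z_s)|\le2T\sqrt L/\delta$ with probability at least $1-\delta/2$. On this event, each $Y_t$ is Lipschitz for the seminorm $\max_{x\in\mathcal X}|x^\top\theta|$, with constant $G=T(\sqrt L/\delta+L|I|)$.

In this seminorm $\Theta$ has diameter at most $|I|$. By a volume comparison, it contains a $1/G$-net of size at most $(1+2G|I|)^d\le e^{2d\ell}$.

For fixed $\theta$, the process $e^{Y_t(\theta)}$ is a likelihood ratio, hence a martingale of mean one. Apply Ville's inequality at each point of the net, with total failure probability $\delta/2$. Then, with probability at least $1-\delta$, for all $t\le T$ and $\theta\in\Theta$,
$$Y_t(\theta)\le1+\log(2/\delta)+2d\ell\le\beta/2 .$$
Since $B\ge0$, (4) shows that $\theta_*\in\mathcal C_t$. For $\theta\in\mathcal C_t$ we have $\mathcal L_t(\theta)-\mathcal L_t(\theta_*)\ge-\beta$, and (4) gives the second claim. ∎

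The next lemma combines the grouping argument of Russo and Van Roy (2013) with the elliptical potential (Abbasi-Yadkori et al., 2011).

**Lemma 6.** *Let $N\le T$, and let $\phi_t,\psi_t\in\mathbb R^d$ satisfy, for all $s,t\le N$,*
$$|\phi_s^\top\psi_t|\le\Lambda,\qquad \phi_t^\top\psi_t\ge1,\qquad \sum_{s<t}\min\{1,(\phi_s^\top\psi_t)^2\}\le K.$$
*Then $N\le3(K+1)\,d\log(1+T\Lambda^2)$.*

*Proof.* Assign the indices in order to $\lfloor K\rfloor+1$ groups. Put $t$ in a group whose current members contribute less than $1$ to the sum above. Such a group exists by the pigeonhole principle, and none of its terms is clipped.

Relabel a non-empty group as $1,\dots,n$. Work in the span of its vectors $\phi_i$, projecting the $\psi_j$ onto that span. Let
$$V_j=\frac1{n\Lambda^2}\sum_{i\le n}\phi_i\phi_i^\top+\sum_{i<j}\phi_i\phi_i^\top .$$
Then $\psi_j^\top V_j\psi_j\le2$, so $\phi_j^\top V_j^{-1}\phi_j\ge1/2$ by Cauchy–Schwarz. Hence $\det V_{j+1}\ge\frac32\det V_j$. Since $V_{n+1}=(1+n\Lambda^2)V_1$, we get $(3/2)^n\le(1+T\Lambda^2)^d$. Taking logarithms and summing over the groups finishes the proof. ∎

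### C.2 Proof of Lemma 4

Work on the event of Lemma 5 and fix $\epsilon\ge1/T$. For each round with $e_t\ge\epsilon$, let $u_t$ be given by Lemma 1 for the pair $(z_t,z_t^*)$. Set $\phi_t=x_t/u_t$ and $\psi_t=\theta_t-\theta_*$. We check the conditions of Lemma 6 along these rounds.

- Since $u_s\ge\epsilon/(4\sqrt L)$, we may take $\Lambda=4T|I|\sqrt L$.
- Optimism gives $x_t^\top\theta_t\ge z_t^*\ge z_t+u_t$, so $\phi_t^\top\psi_t\ge1$.
- By Lemmas 1 and 5, we may take $K=8\beta(4/\epsilon+\sqrt{\Gamma_\epsilon})^2$.

As $\log(1+T\Lambda^2)\le3\ell$, we obtain $N(\epsilon)\le9d\ell(1+K)$. ∎

### C.3 Proof of Theorem 2

Sort the standardized gaps as $e_{(1)}\ge\dots\ge e_{(T)}$, and let $n_0=18d\ell+2C_0\Gamma d^2\ell^2$. For $n>n_0$,
$$e_{(n)}^2\le2C_0d^2\ell^2/n. \tag{5}$$
This is immediate if $e_{(n)}<1/T$. Otherwise it follows from Lemma 4 at $\epsilon=e_{(n)}$, since $N(e_{(n)})\ge n$.

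The rounds of rank at most $n_0$ cost at most $n_0\bar\Delta$ in total. For the others, use $\Delta_t\le\bar\sigma e_t$ and (5). Summing gives the first bound.

If $\ddot\mu\ge-M\dot\mu$, integration gives $\bar\sigma_t^2\le\sigma_*^2+M\Delta_t$. Then $\Delta_t^2\le e_t^2(\sigma_*^2+M\Delta_t)$, so $\Delta_t\le\sigma_*e_t+Me_t^2$. Summing with (5) gives the second bound. ∎

### C.4 Proof of Theorem 3

*Upper bound.* This part does not use (2). We have $R_T/\omega\le\sum_t\min\{1,e_t\}$. Also $\Delta_t\le\bar\sigma_t\rho(a)$, so $R_T/\omega\le w(a)T$ always.

For $\epsilon\le1$, the definition of $\Gamma_\epsilon$ gives $\min\{T,\Gamma_\epsilon d^2\}\le2\Psi/\epsilon$. Since $N(\epsilon)\le T$, on the event of Lemma 4 we have
$$\frac{R_T}\omega\le1+\int_{1/T}^1N(\epsilon)\,d\epsilon\le1+\int_{1/T}^1\Big[9d\ell+\min\Big\{T,\frac{C_0d^2\ell^2}{\epsilon^2}\Big\}+\frac{2C_0\ell^2\Psi}\epsilon\Big]d\epsilon .$$
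The right side is at most $C(d\ell\sqrt T+\ell^3\Psi)$. The complementary event contributes at most $\delta T=1$ to the expectation. Together with the bound $w(a)T$, this gives $\mathfrak R\le C\ell^3\Phi$.

*Lower bound.* Theorem 1(b) accounts for the first term of $\Phi$. Let $z$ attain $\Psi$. If $w(z)\gamma(z)\ge12$, Theorem 1(a) accounts for $\Psi$. Otherwise $\Psi\le\min\{w(a)T,12d\sqrt T\}$, and part (b) suffices. ∎

## Appendix D. Proofs for the examples

### D.1 Proof of Proposition 1

**(a)** Each $P_z$ has a log-concave density. Bubeck and Eldan (2015) proved that a centered real log-concave variable $X$ satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$. Hence $\Gamma\le4$ and $\Psi\le2d\sqrt T$. The upper bound of Appendix C.4 concludes.

**(b)** For the first inequality we may assume $\pi<1/3$. Cauchy–Schwarz gives
$$(\mathbb Er^2)^2\le\mathbb Er\,\mathbb Er^3,\qquad \mu^2\le\pi\,\mathbb Er^2 .$$
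With $\tau=\sigma/\mu$, these read $\gamma\ge\tau-1/\tau$ and $\tau^2\ge1/\pi-1>1$. So $\gamma_+^2\ge\tau^2-2\ge1/\pi-3$.

For the second inequality, integrate $\dot\pi=\mathrm{Cov}(\mathbf 1\{r>0\},r)\le\sigma/2$. ∎

### D.2 Proof of Corollary 1

*The values of $\kappa$ and $\Gamma$.* The first three rows follow from $\mu(z)=1/(1+e^{-z})$, $e^z$ and $-e^{-z}$ respectively. For the uniform measure, $\dot\mu(z)\sim z^{-2}$ as $|z|\to\infty$, and Proposition 1(a) applies.

Consider $\nu_p$. As $z\to-\infty$, we have $e^{A(z)}\to1$ and $\mathbb Er^k\asymp|z|^{-p-k}$ for $k\ge1$. So
$$\dot\mu\asymp|z|^{-p-2},\qquad \ddot\mu\asymp|z|^{-p-3},\qquad \gamma_+^2\asymp|z|^p .$$
As $z\to+\infty$, the variable $z(1-r)$ converges with all its moments to a standard exponential. So $\dot\mu\sim z^{-2}$ and $\gamma\to-2$.

*Upper bounds.* In all five cases $\bar\sigma,\bar\Delta\le1$ and $R_T\le T$. Apply Theorem 2 with $\delta=1/T$, noting that $\min\{T,d^2\}\le d\sqrt T$.

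*Lower bounds.* Each $I$ contains $[-1,0]$ or $[0,1]$, on which $\sigma$ lies between a positive constant and $1$. Apply Lemma 3 there with $2h=y-z=\min\{1,d/\sqrt T\}$ and $q=6$. This gives regret of order $\min\{T,d\sqrt T\}$.

For the second-order terms, apply Lemma 3 with $z=-Z$ and $y=0$:

- For Bernoulli and Poisson rewards, take $h=1$, $q=\lceil3Z\rceil\le6\lambda$ and $\sigma_0^2=e/\kappa$.
- For $\nu_p$, take $h=Z/2$, $q=6$ and $\sigma_0^2\asymp Z^{-p-2}$.

In each case the gap $\mu(y)-\mu(z+h)$ is at least the constant $\mu(0)-\mu(-1)$. The resulting lower bounds are of order $\min\{T,\kappa d^2/\lambda^5\}$ and $\min\{T,Z^pd^2\}$ respectively. ∎
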